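# A Short Proof of the Cardinality Bound on the Log-Partition Function, with the Optimal Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit El Ghaoui's cardinality bound, a convex upper bound on the log-partition function of a binary Ising model. His main theorem says that its error is at most twice the $l_1$-distance from the model to the class of standard (mean field) Ising models. We prove this by comparing two sums term by term, with no duality and no auxiliary optimization problem. The argument lowers the constant from $2$ to $9/8$, and an explicit example shows that $9/8$ is optimal. We also shorten his comparison with the log-determinant bound, and extend its range from $\|Q\|_1\le 0.08n$ to $\|Q\|_1\le 0.23n$.

## 1 Introduction

### 1.1 Problem statement

A symmetric $n\times n$ matrix $Q$ defines an Ising model on $\{0,1\}^n$, with log-partition function

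$$Z(Q):=\log\sum_{y\in\{0,1\}^n}\exp[y^TQy].$$

Split the cube into the slices $\Delta_k:=\{y\in\{0,1\}^n:\mathbf 1^Ty=k\}$, of sizes $c_k=\binom nk$. The *cardinality bound* of El Ghaoui [5] replaces all the exponents on a slice by the value of one semidefinite program:

$$Z_{\rm card}(Q):=\log\sum_{k=0}^n c_k\exp[\psi_k(Q)],\qquad \psi_k(Q):=\max_{(X,x)\in\mathcal F_k}\mathbf{Tr}\,QX, \tag{1}$$

where

$$\mathcal X_+:=\{(X,x):X\succeq xx^T,\ d(X)=x\},\qquad \mathcal F_k:=\{(X,x)\in\mathcal X_+:\mathbf 1^Tx=k,\ \mathbf 1^TX\mathbf 1=k^2\}.$$

The problem is to control the error $Z_{\rm card}(Q)-Z(Q)$ in terms of

$$D_{\rm st}(Q):=\min_{\lambda,\mu}\|Q-\mu I-\lambda\mathbf 1\mathbf 1^T\|_1,$$

the distance from $Q$ to the *standard Ising models* $\mu I+\lambda\mathbf 1\mathbf 1^T$.

### 1.2 Prior work

Theorem 1 of [5] states that $0\le Z_{\rm card}(Q)-Z(Q)\le 2D_{\rm st}(Q)$. The conference version, by El Ghaoui and Gueye [6], has the same constant. The proof in [5] introduces a second family of semidefinite programs, which bound $y^TQy$ from below on each slice. It expresses both families, by Lagrange duality, through programs over $\mathcal X_+$. It then estimates the gap between these, and transfers the estimate to $Z$ with a Lipschitz lemma for log-sum-exp functions. We know of no other proof. Other convex upper bounds, such as those of Wainwright and Jordan [10], Risteski [9], and Beyler and Bach [1], come from different relaxations.

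Our ingredients are all familiar. Two are already observed in [5]: feasible matrices have entries of magnitude at most one, and the objective of a standard model is constant on $\mathcal F_k$. Termwise comparison is the usual way to perturb a partition function; see for instance [7, Lemma 3.1]. The inequality $X_{ij}\ge-1/8$, which we use only to improve the constant, is folklore in semidefinite 0–1 programming. It is the 0–1 form of the $9/8$ gap of the max-cut relaxation [4] on a triangle.

### 1.3 Main results and outline

The simplification comes from comparing an optimal matrix in (1) directly with $yy^T$, for each $y$ in the slice. The standard part of $Q$ cancels in the difference, so the lower-bounding programs, both dual representations and the separate Lipschitz lemma can be dropped.

Sections 2.1 and 2.2 contain the entire proof of the error estimate, with constant $9/8$, and rely on no cited result. The rest of the note is not needed for that proof. Section 2.3 shows that the constant is optimal, and section 3 treats the comparison theorem of [5]. Theorem 1 of [5] also mentions, without proof, an $O(n^3)$ cost for each program in (1). Appendix A makes that statement precise and derives it from standard algorithms.

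**Notation.** We write $\|R\|_1=\sum_{i,j}|R_{ij}|$, and $d(X)$ for the diagonal of $X$. For symmetric matrices, $X\succeq Y$ means that $X-Y$ is positive semidefinite. The coordinate vectors are $e_i$, and $\mathbf 1$ is the all-ones vector.

## 2 The Cardinality Bound

### 2.1 Entries of a feasible matrix

Let $(X,x)\in\mathcal X_+$. From $x_i=X_{ii}\ge x_i^2$ we get $X_{ii}\le1$, and since $X\succeq0$, every entry has $|X_{ij}|\le 1$. Testing $X\succeq xx^T$ on the vector $e_i+e_j$ gives $s+2X_{ij}\ge s^2$, where $s=x_i+x_j$. As $s^2-s\ge-1/4$,

$$-\tfrac18\le X_{ij}\le1\qquad\text{for all } i,j. \tag{2}$$

### 2.2 Quality analysis

Choose $R=Q-\mu I-\lambda\mathbf 1\mathbf 1^T$ with $\|R\|_1=D_{\rm st}(Q)$. Let $y\in\Delta_k$, and let $(X,x)$ attain the maximum in (1) over the compact set $\mathcal F_k$. The pair $(yy^T,y)$ also lies in $\mathcal F_k$. In particular, $X$ and $yy^T$ have the same trace $k$ and the same sum of entries $k^2$. Hence

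$$0\le\psi_k(Q)-y^TQy=\mathbf{Tr}\,Q(X-yy^T)=\sum_{i,j}R_{ij}(X_{ij}-y_iy_j)\le\tfrac98\|R\|_1, \tag{3}$$

where the last step uses (2) and $y_iy_j\in\{0,1\}$. Equivalently,

$$\exp[y^TQy]\ \le\ \exp[\psi_k(Q)]\ \le\ \exp[\tfrac98D_{\rm st}(Q)]\,\exp[y^TQy].$$

Sum over $y\in\Delta_k$ and over $k$, and take logarithms. This proves the following result.

**Theorem 1 (Cardinality bound).** *For every $n$ and every symmetric $n\times n$ matrix $Q$,*

$$0\le Z_{\rm card}(Q)-Z(Q)\le\frac98\,\min_{\lambda,\mu}\|Q-\mu I-\lambda\mathbf 1\mathbf 1^T\|_1 .$$

For the original constant $2$, the estimate $|X_{ij}|\le1$ is enough in (3).

*Remark.* Formula (9) of [5] is printed with $x^Tx=k$ in place of $\mathbf 1^Tx=k$. The linear constraint is the one that gives a semidefinite program, and the one used in sections 3.2 and 5.2 of [5]. Our proof covers the printed version as well. The pairs $(yy^T,y)$ remain feasible, and every feasible pair lies in $\mathcal F_k$, because

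$$k=x^Tx\le\mathbf{Tr}\,X=\mathbf 1^Tx\le(\mathbf 1^TX\mathbf 1)^{1/2}=k.$$

### 2.3 Optimality of the constant

To make (3) nearly tight, we look for a slice on which $y_1y_2=1$ for most points, while $X_{12}=-1/8$ is feasible. Let $n\ge4$ and $k=n-2$, and set

$$x=\left(\tfrac14,\tfrac14,\tfrac34,\tfrac34,1,\dots,1\right),\qquad w=\tfrac{\sqrt3}{4}\,(1,-1,1,-1,0,\dots,0),\qquad X=xx^T+ww^T.$$

We have $x_i^2+w_i^2=x_i$ for every $i$, as well as $\mathbf 1^Tx=k$ and $\mathbf 1^Tw=0$. Thus $(X,x)\in\mathcal F_k$, and $X_{12}=\frac1{16}-\frac3{16}=-\frac18$.

Next we use a standard term to concentrate the model on $\Delta_k$. For $t>0$, let

$$Q_t:=-\tfrac12(e_1e_2^T+e_2e_1^T)+t\,(2kI-\mathbf 1\mathbf 1^T),$$

so that $D_{\rm st}(Q_t)\le1$. Keeping only the $k$-th term in (1) gives

$$Z_{\rm card}(Q_t)\ge\log c_k+\mathbf{Tr}\,Q_tX=\log c_k+tk^2+\tfrac18.$$

For binary $y$, we have $y^TQ_ty=tk^2-t(\mathbf 1^Ty-k)^2-y_1y_2$. Therefore

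$$\lim_{t\to\infty}\big(Z(Q_t)-tk^2\big)=\log\sum_{y\in\Delta_k}e^{-y_1y_2}=\log c_k+\log(1-p_n+p_n/e),$$

where $p_n=\binom{n-2}{2}/\binom n2$ is the fraction of points of $\Delta_k$ with $y_1=y_2=1$. Subtracting,

$$\liminf_{t\to\infty}\big(Z_{\rm card}(Q_t)-Z(Q_t)\big)\ge\tfrac18-\log(1-p_n+p_n/e).$$

As $n\to\infty$, we have $p_n\to1$, and the right-hand side tends to $9/8$.

**Theorem 2 (Optimality).** *For every $C<9/8$, there exist $n$ and $Q$ such that $Z_{\rm card}(Q)-Z(Q)>C\,D_{\rm st}(Q)$.*

## 3 Links with the Log-Determinant Bound

### 3.1 The bounds to be compared

In the form given in [5], the log-determinant bound of Wainwright and Jordan [10] is

$$Z_{\rm ld}(Q):=\frac n2\log(2\pi e)+\max_{(X,x)\in\mathcal X_+}\Big\{\mathbf{Tr}\,QX+\frac12\log\det\Big(X-xx^T+\frac1{12}I\Big)\Big\}. \tag{4}$$

Its relaxed version $Z_{\rm rld}$ omits the constraint $X\succeq xx^T$, so $Z_{\rm ld}\le Z_{\rm rld}$. The *maximum bound* of [5] is

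$$Z_{\max}(Q):=n\log2+\max_{(X,x)\in\mathcal X_+}\mathbf{Tr}\,QX .$$

Since $\mathcal F_k\subseteq\mathcal X_+$ and $\sum_kc_k=2^n$, we have $Z_{\rm card}\le Z_{\max}$. By (2), $Z_{\max}(Q)\le n\log2+\|Q\|_1$.

### 3.2 Comparison with the maximum bound

Here too it is enough to compare with one feasible point. Take the moments of the uniform distribution, $u=\frac12\mathbf 1$ and $U=\frac14(I+\mathbf 1\mathbf 1^T)$. Then $(U,u)\in\mathcal X_+$ and $U-uu^T+\frac1{12}I=\frac13I$, so (4) gives

$$Z_{\rm ld}(Q)\ge\frac n2\log\frac{2\pi e}3+\mathbf{Tr}\,QU.$$

The entries of $U$ are $1/4$ and $1/2$, so (2) implies $|X_{ij}-U_{ij}|\le3/4$ on $\mathcal X_+$. Hence

$$Z_{\max}(Q)\le n\log2+\mathbf{Tr}\,QU+\tfrac34\|Q\|_1.$$

Together these give $Z_{\rm ld}(Q)-Z_{\max}(Q)\ge\frac n2\log\frac{\pi e}6-\frac34\|Q\|_1$. Since $\frac23\log\frac{\pi e}{6}>0.23$, we obtain a strengthening of Theorem 2 of [5].

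**Theorem 3 (Comparison).** *Every symmetric $Q$ satisfies*

$$Z(Q)\le Z_{\rm card}(Q)\le Z_{\max}(Q)\le n\log2+\|Q\|_1.$$

*If $\|Q\|_1\le0.23n$, then also $Z_{\max}(Q)\le Z_{\rm ld}(Q)\le Z_{\rm rld}(Q)$.*

## A Cost of the Semidefinite Programs

We check that, for $0<\delta\le1/2$, the value $\psi_k(Q)$ can be computed to within $\delta\|Q\|_1$ in $O(n^3\log(1/\delta))$ operations on real numbers. The techniques, facial reduction and the use of rank-one constraints, are standard. We cite two results.

* **Path following** [8, sections 4.2 and 4.3]. Let $K$ be a bounded affine section of the positive semidefinite cone of order $n$, containing a positive definite matrix. Let $\ell$ be a linear function that varies by at most $V$ on $K$. Starting from the maximizer of $\log\det$ on $K$, one can maximize $\ell$ to within $\epsilon$ using $O(\sqrt n\log(2+nV/\epsilon))$ Newton steps for functions of the form $\tau\ell+\log\det$.
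* **Fast linear algebra** [2, 3]. Matrices of order $n$ can be multiplied and inverted in $O(n^{2.38})$ operations.

For $k\in\{0,n\}$, the set $\mathcal F_k$ is a single point. We therefore assume $0<k<n$ and, the claim being asymptotic, $n\ge3$.

**The feasible set.** Put

$$M=\begin{pmatrix}X&x\\x^T&1\end{pmatrix},\quad \bar Q=\begin{pmatrix}Q&0\\0&0\end{pmatrix},\quad b=\begin{pmatrix}\mathbf 1\\-k\end{pmatrix},\quad a_0=e_{n+1},\quad a_i=2e_i-e_{n+1}\ \ (1\le i\le n).$$

Then $\mathcal F_k$ is described by

$$M\succeq0,\qquad Mb=0,\qquad a_i^TMa_i=1\quad(0\le i\le n).$$

Indeed, the last equations fix the corner entry and say that $d(X)=x$. On $\mathcal F_k$ we have $b^TMb=0$, hence $Mb=0$. Conversely, $Mb=0$ gives $\mathbf 1^Tx=k$ and $X\mathbf 1=kx$. We regard $M$ as an operator on the $n$-dimensional space $b^\perp$, and take determinants there.

**The starting point.** Let $M_0$ be the average of $(y,1)(y,1)^T$ over $y\in\Delta_k$. It has $X_{ii}=x_i=k/n$, and $X_{ij}=k(k-1)/(n(n-1))$ for $i\ne j$. The vectors $(y,1)$ span $b^\perp$, since their differences include all $e_i-e_j$ with $i,j\le n$. So $M_0$ is positive definite on $b^\perp$. It is also the only feasible point invariant under permutations of the first $n$ coordinates. The maximizer of $\log\det$ is unique, hence invariant, and so equals $M_0$.

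**The Newton step.** At a feasible $M$ that is positive definite on $b^\perp$, the Newton direction for $\tau\,\mathbf{Tr}\,\bar QM+\log\det M$ is

$$H=M+M\Big(\tau\bar Q-\sum_{j=0}^nz_ja_ja_j^T\Big)M,$$

where $z$ is determined by the conditions $a_i^THa_i=0$, that is,

$$\sum_{j=0}^n(a_i^TMa_j)^2z_j=a_i^T(M+\tau M\bar QM)a_i,\qquad 0\le i\le n.$$

The matrix of this system is the Gram matrix of the matrices $M^{1/2}a_ja_j^TM^{1/2}$. To see that these are independent, suppose that $\sum_l z_l(a_l^Tv)^2=0$ for all $v\in b^\perp$. Taking $v=e_i-e_j$ gives $z_i+z_j=0$ for $1\le i<j\le n$. As $n\ge3$, this forces $z_1=\dots=z_n=0$, and then $v=(y,1)$ gives $z_0=0$.

Each step thus takes a fixed number of matrix products and one inversion, all of order $n+1$. By (2) we may take $V=2\|Q\|_1$, so $O(\sqrt n\log(n/\delta))$ steps suffice. With classical linear algebra, each step costs $O(n^3)$. With fast linear algebra, the total cost is $O(n^{2.88}\log(n/\delta))$, which is $O(n^3\log(1/\delta))$.
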